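# Facility Location with Linear Costs under Local Differential Privacy without Density Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study facility location with linear facility costs under local differential privacy (LDP), where the capacities must cover the private demands except with probability $\alpha$. Pfisterer, Hillebrand and Suppakitpaisarn obtained a constant approximation ratio with an additive error, assuming that each of the $n$ locations has $\Omega(\log^2 n)$ locations nearby. We remove this assumption. For $\alpha\le(8n)^{-2}$, we give a non-interactive polynomial-time algorithm whose ratio is within an absolute constant of the best possible for every metric, every vector of facility costs and every privacy budget $\varepsilon$. The comparison includes interactive algorithms designed for the given metric, and it extends to guarantees with additive errors. For larger $\alpha$, we are within a factor $O(1+\varepsilon^{-1/2})$. Under the density assumption itself, we lower the ratio to $1+o(1)$, halve the leading additive term, and prove matching lower bounds.

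**Keywords:** Local differential privacy · Facility location · Approximation algorithms · Lower bounds

## 1 Introduction

In a facility location problem, we decide where to build facilities and which facility serves each client. The positions of clients are often sensitive, so it is natural to require differential privacy [4]. Its local version [10] does without a trusted curator, because data is randomized before it leaves its owner.

For the classical problem with fixed opening costs, Gupta et al. [7] showed that privacy forces an approximation ratio of $\Omega(\sqrt n)$. They therefore allowed the algorithm to publish a super-set of the open facilities. In that setting, Esencayi et al. [6] achieved ratio $O(\log n/\varepsilon)$, and Manurangsi [11] proved that the ratio must grow with $n$. In the local model, Cohen-Addad et al. [3] obtained $O(n^{1/4}/\varepsilon^2)$ on hierarchically well-separated trees, with a non-interactive lower bound of $\Omega(n^{1/4}/\sqrt\varepsilon)$.

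Pfisterer, Hillebrand and Suppakitpaisarn [12] avoided super-sets by introducing FL-Linear, in which a facility is paid for per unit of capacity. Call an instance *$(m,\delta)$-dense* if every ball $B(v,\delta)$ contains at least $m$ locations. For $m=\gamma^2\ln^2 n$, their main theorem [12, Theorem 7] gives an $\varepsilon$-LDP algorithm with failure probability at most $\alpha$ and expected cost at most

$$
(1+\rho_0)\,OPT+\delta n\,(4b_{avg}+\rho_0),\qquad \rho_0=\frac{2}{\varepsilon\sqrt m}\ln\frac{2n}{\alpha}. \tag{1}
$$

Here $b_{avg}$ is the average number of clients per location. Without density, they obtain the ratio $1+\frac2\varepsilon\ln\frac{2n}\alpha$. To our knowledge, these are the best known guarantees, and no lower bound was known.

A single remote location can make $\delta$ in (1) arbitrarily large. Since the metric and the facility costs are public, we ask instead for the best guarantee that is possible on the given metric and costs.

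### 1.1 Our Contribution

We first determine the right form of (1). With $\ell'=\ln\frac{n}{m\alpha}$, Theorem 1 bounds the expected cost on $(m,\delta)$-dense instances by

$$
(1+\rho)\,OPT+\delta n\,(2b_{avg}+\rho),\qquad \rho=\frac{4}{3\varepsilon}\Big(2\sqrt{\frac{\ell'}{m}}+\frac{\ell'}{m}\Big). \tag{2}
$$

For constant $\varepsilon$ and $\alpha$, the ratio is $1+O(1/\sqrt{\log n})$ under the assumption of [12], and it is constant already for $m=\Theta(\log n)$. Section 7 shows that the order of $\rho$ and the coefficient $2$ of $b_{avg}$ are optimal.

Our main result, Theorem 5, needs no density. Suppose that *some* $\varepsilon$-LDP algorithm with failure probability $\alpha\le(8n)^{-2}$ has expected cost at most $a_0+\sum_v a_vb_v$ for all client counts $b$. The coefficients may depend arbitrarily on the public input. Given these coefficients, our non-interactive polynomial-time algorithm meets the same bound up to an absolute constant.

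The bounds (1) and (2) have this form, and so does every approximation ratio. For ratios, no coefficients need to be supplied: we compute the optimal ratio of the given metric and costs up to a constant, and we attain it (Corollary 1). For arbitrary $\alpha\le1/4$, the same statements hold with a factor $O(1+\varepsilon^{-1/2})$, which is constant in the regime of [12].

The main algorithm splits locations at random among several facilities. It sizes each facility using the reports of all locations that *could* have been sent there. Every algorithm that fixes its connections deterministically from the public input, as those of [12] do, loses a factor $\Omega(\sqrt{\log n})$ on some instances (Theorem 8).

Several ingredients come from earlier work.

- Laplace reports with a margin, and reconnection, are from [12]. Theorem 1 refines them with a Bernstein-type bound and a greedy clustering of the kind used for $r$-gather [1].
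- Sharing square-root margins is known as risk pooling in inventory theory [13].
- Our rounding uses the clustering of Shmoys, Tardos and Aardal [14], and bundles of fractional facilities as in Yan and Chrobak [15].
- The lower bounds use small random perturbations as in Beimel, Nissim and Omri [2], the extremality of randomized response due to Kairouz, Oh and Viswanath [9], and the second-moment method for sparse mixtures [8].

Optimality for each public input has been studied for linear queries by Edmonds, Nikolov and Ullman [5]. We prove below all the versions of these tools that we need.

## 2 Local Differential Privacy

We use the same privacy notion as [12]. Location $v$ holds an integer $b_v$.

**Definition 1 ($\varepsilon$-LDP).** A randomized query $\mathcal R$ has budget $\varepsilon'$ if $\Pr[\mathcal R(x)\in E]\le e^{\varepsilon'}\Pr[\mathcal R(x')\in E]$ for all events $E$ and all integers with $|x-x'|=1$. An algorithm is $\varepsilon$-LDP if it accesses the data only through such queries, and the budgets spent on each location sum to at most $\varepsilon$. Queries may depend on earlier answers. The algorithm is non-interactive if each location answers one query that is fixed in advance.

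The Laplace query $x\mapsto x+\mathrm{Lap}(1/\varepsilon')$ has budget $\varepsilon'$ [4]. A variable $Z\sim\mathrm{Lap}(1)$ has $\mathbb E Z^2=2$, and $\mathbb E e^{\theta Z}=1/(1-\theta^2)$ for $|\theta|<1$.

The *transcript* $T$ consists of the server's coins, the queries and the answers. It determines the output. Let $P_b$ be its law on input $b$. The likelihood of a transcript factors over the answers, and we can collect the factors of each location. Thus, for every $b$ and every integer $t\ge0$, there are functions $\lambda_v(T)$ with

$$
\frac{dP_{b+t\mathbf 1_S}}{dP_b}=\prod_{v\in S}\lambda_v\quad\text{for all sets $S$ of locations},\qquad e^{-\varepsilon t}\le\lambda_v\le e^{\varepsilon t}. \tag{3}
$$

Our lower bounds use privacy only through (3).

## 3 The Setting: Facility Location with Linear Facility Costs

### 3.1 Problem Statement

**Definition 2 (FL-Linear [12]).** The public input is a metric $(V,d)$ on $n\ge2$ locations and facility costs $f\in\mathbb R_{\ge0}^V$. The private input is $b\in\mathbb N_{>0}^V$. A solution consists of a connection function $h:V\to V$ and capacities $k\in\mathbb R_{\ge0}^V$. Its cost is

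$$
cost=\sum_s f_sk_s+\sum_v b_v\,d(v,h(v)).
$$

Let $L_s=h^{-1}(s)$, and call $s$ *open* if $L_s\neq\emptyset$. The *slack* of $s$ is $k_s-b(L_s)$, where $b(L)=\sum_{v\in L}b_v$. The solution *succeeds* if no slack is negative.

Throughout, $\varepsilon>0$ and $0<\alpha\le1/4$. An algorithm is *valid* if it is $\varepsilon$-LDP and fails with probability at most $\alpha$ on every $b$. We write $EC(b)$ for its expected cost conditioned on success. Its *ratio* on a public input is $\sup_b EC(b)/OPT(b)$. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

### 3.2 Non-Private Optimum and Admissible Facilities

Put $D(v,s)=f_s+d(v,s)$ and $c_v=\min_s D(v,s)$, and let $h^*(v)$ attain this minimum. Then

$$
cost=\sum_v b_vD(v,h(v))+\sum_s f_s\big(k_s-b(L_s)\big). \tag{4}
$$

Hence $OPT(b)=\sum_v b_vc_v$, as observed in [12]. The triangle inequality gives $|c_u-c_v|\le d(u,v)$.

Our general algorithms take public *radii* $r_v\ge c_v$. The admissible facilities for $v$ are

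$$
F_v=\{s: D(v,s)\le r_v\}.
$$

Let $\sigma(v)$ minimize $f_s$ over $F_v$, and put $\phi_v=f_{\sigma(v)}\le r_v$. Passing through a common element of $F_u$ and $F_v$ shows that

$$
F_u\cap F_v\neq\emptyset\ \text{ and }\ r_u\le r_v\quad\Longrightarrow\quad D(v,\sigma(u))\le 2r_u+r_v\le 3r_v. \tag{5}
$$

## 4 Basic Algorithm: Reconnection with a Sharper Margin

We begin with connection functions computed from the public input alone.

> **Algorithm 1: fixed connections with margin**
>
> **Data:** $h$, and numbers $\ell_s$ for the open facilities with $\sum_s e^{-\ell_s}\le\alpha$.
>
> **Location side:** each $v$ sends $b'_v=b_v+\mathrm{Lap}(1/\varepsilon)$.
>
> **Server side:** for open $s$, set $\tau_s=2\sqrt{|L_s|\ell_s}+\ell_s$ and $k_s=\max\{0,\ b'(L_s)+\tau_s/\varepsilon\}$. All other capacities are $0$.

### 4.1 Analysis

**Lemma 1.** Algorithm 1 is valid, and $EC(b)\le\sum_v b_vD(v,h(v))+\frac{4}{3\varepsilon}\sum_{s\text{ open}} f_s\tau_s$.

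*Proof.* Privacy is that of the Laplace query. Fix an open $s$, and write $N=|L_s|$ and $\tau=\tau_s$. The variable $Z=\varepsilon(b'(L_s)-b(L_s))$ is a sum of $N$ independent $\mathrm{Lap}(1)$ variables. The facility has enough capacity exactly when $Z\ge-\tau$, and its slack is then $(Z+\tau)/\varepsilon$.

For $\theta=\sqrt{\ell_s}/(\sqrt N+\sqrt{\ell_s})$,

$$
\ln\mathbb E e^{\theta Z}\le\frac{N\theta^2}{1-\theta}=\theta\sqrt{N\ell_s}=\theta\tau-\ell_s .
$$

By symmetry, $\Pr[Z<-\tau]\le e^{-\ell_s}$. A union bound gives validity.

Since $\theta\tau\ge\ell_s\ge1$, we have $z\le\tau e^{\theta(z-\tau)}$ for $z\ge\tau$. By symmetry again,

$$
\mathbb E[Z\mathbf 1_{Z\ge-\tau}]=\mathbb E[Z\mathbf 1_{Z>\tau}]\le\tau e^{-\ell_s}.
$$

Therefore $\mathbb E[Z+\tau\mid Z\ge-\tau]\le\tau/(1-e^{-\ell_s})\le\frac43\tau$. Different facilities have independent noise, so this bound also holds conditioned on overall success. Now apply (4). ∎

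**Theorem 1.** On $(m,\delta)$-dense instances, a valid non-interactive polynomial-time algorithm has $EC(b)\le(1+\rho)OPT+\delta n(2b_{avg}+\rho)$, with $\rho$ as in (2).

*Proof.* Scan all locations by nondecreasing $c_v$. Make a location a center if its distance to every earlier center exceeds $2\delta$. The balls $B(z,\delta)$ around the centers are disjoint.

If $v$ lies in such a ball, let $z(v)$ be its center. Then $c_{z(v)}\le c_v+\delta$ and $d(v,z(v))\le\delta$. Otherwise, let $z(v)$ be an earlier center within distance $2\delta$, so that $c_{z(v)}\le c_v$. Set $h(v)=h^*(z(v))$. In both cases,

$$
D(v,h(v))\le c_{z(v)}+d(v,z(v))\le c_v+2\delta,\qquad f_{h(v)}\le c_{z(v)}\le c_v+\delta .
$$

Every open facility has $|L_s|\ge m$, so at most $n/m$ are open. We may therefore run Algorithm 1 with $\ell_s=\ell'$. Then $\frac4{3\varepsilon}\tau_s\le\rho|L_s|$, and Lemma 1 gives

$$
EC(b)\le OPT+2\delta nb_{avg}+\rho\sum_v(c_v+\delta).
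$$

Finally, $\sum_v c_v\le OPT$. ∎

This improves every term of (1) whenever $m\ge2$, because $\varepsilon\sqrt m\,\rho\le2\ell'+\frac{16}9<2\ell'+2\ln(2m)=\varepsilon\sqrt m\,\rho_0$.

We next replace $\delta$ by individual radii. Scan the locations by nondecreasing $r_v$, breaking ties in a fixed order. Select $v$ if $F_v$ is disjoint from the sets of all previously selected locations. Number the selected locations $z_1,\dots,z_J$ so that $\phi_{z_1}\ge\dots\ge\phi_{z_J}$, and put

$$
\Phi(r)=\sum_{j=1}^J\phi_{z_j}\ln\frac{2j^2}{\alpha}.
$$

**Theorem 2.** For every public input and all radii $r\ge c$, a valid non-interactive polynomial-time algorithm has

$$
EC(b)=O(1+\varepsilon^{-1/2})\Big(\sum_v r_vb_v+\Phi(r)/\varepsilon\Big).
$$

*Proof.* Each $v$ has a selected $z_j$, possibly $v$ itself, with $r_{z_j}\le r_v$ and $F_{z_j}\cap F_v\ne\emptyset$. Set $h(v)=\sigma(z_j)$. By (5), $f_{h(v)}\le D(v,h(v))\le3r_v$.

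Run Algorithm 1 with $\ell_{\sigma(z_j)}=\ln(2j^2/\alpha)$, which is allowed because $\sum_j 1/(2j^2)<1$. The claim follows from Lemma 1 and the inequalities

$$
\frac{2\sqrt{|L_s|\ell_s}}{\varepsilon}\le\varepsilon^{-1/2}\Big(|L_s|+\frac{\ell_s}{\varepsilon}\Big),\qquad \sum_s f_s|L_s|\le3\sum_v r_vb_v .\qquad∎
$$

## 5 Our Algorithm: $\varepsilon$-LDP Algorithm with Random Splitting

The factor $\varepsilon^{-1/2}$ in Theorem 2 comes from the noise that accumulates at a facility. Suppose that a location is sent to one of $W$ facilities at random, and that each of them uses its report with weight about $1/W$. The location then contributes total variance of order $1/W$ instead of $1$. This averaging is unsafe when $b_v$ is large, so we let the amount of splitting depend on a first noisy report.

### 5.1 Description of the Algorithm

Let $\ell=\ln(n/\alpha)$. For $w\in\mathbb R^V$, write $W_v=\sum_{s\in F_v}w_s$. Define

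$$
\Gamma(r)=\min\Big\{\ \ell\sum_s f_sw_s+\sum_v\frac{\phi_v}{W_v}\ :\ w\in[0,n]^V,\ \ W_v\ge1\text{ for all }v\Big\}. \tag{6}
$$

This convex program involves only public data. We compute a feasible $w$ of value at most $2\Gamma(r)$ in polynomial time, for example by the ellipsoid method.

We round $w$ into *pools*. A pool $U$ is a separately sized portion of the capacity at a site $s(U)\in V$. Several pools may share a site.

**Lemma 2.** For each integer $i\ge0$, we can compute in polynomial time a family $\mathcal U^i$ of at most $n^3/4^i$ pools, and subfamilies $\mathcal U^i_v$ of size $\lfloor W_v/4^i\rfloor$, such that:

1. $D(v,s(U))\le3r_v$ and $f_{s(U)}\le2\phi_v$ for all $U\in\mathcal U_v^i$;
2. $\sum_{U\in\mathcal U^i}f_{s(U)}\le4^{1-i}\sum_s f_sw_s$.

*Proof.* Partition the locations into the classes $\{v:2^j\le\phi_v<2^{j+1}\}$, $j\in\mathbb Z$, and the class $\{v:\phi_v=0\}$. Treat each class separately, with a fresh copy of the mass $w$. Each pool will own $4^i$ units of this mass.

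Process a class by nondecreasing $r_v$. As long as fewer than $\lfloor W_v/4^i\rfloor$ pools of the class own mass in $F_v$, at least $4^i$ units in $F_v$ are unowned. Give $4^i$ of them to a new pool at $\sigma(v)$. When this stops, let $\mathcal U_v^i$ consist of $\lfloor W_v/4^i\rfloor$ pools of the class that own mass in $F_v$. Each location creates at most $n^2/4^i$ pools.

A pool in $\mathcal U_v^i$ was created by some $u$ of the same class with $r_u\le r_v$ and $F_u\cap F_v\ne\emptyset$. With (5), this gives the first property.

Class $j$ uses mass only at sites with $f_s\ge2^j$. The costs $f_{s(U)}$ of its pools therefore sum to at most $2^{j+1}4^{-i}\sum_{s:f_s\ge2^j}w_s$. The class with $\phi_v=0$ contributes nothing. Since $\sum_{j:2^j\le f_s}2^{j+1}\le4f_s$, the second property follows. ∎

We build these families for all *levels* $i$ with $4^i\le n^2$. We also make a second copy of $\mathcal U^0$, whose members are called *reserve pools*. For each $v$, let $U_v^*$ be the copy of one member of $\mathcal U_v^0$, which exists because $W_v\ge1$. Put $\theta_U=2^{-i-3}$ for pools of level $i$, and $\theta_U=1/8$ for reserve pools. Write $\beta_v=\varepsilon b_v/2$.

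> **Algorithm 2: $\varepsilon$-LDP algorithm with random splitting**
>
> **Data:** radii $r$, and the pools constructed above.
>
> **Location side:** each $v$ sends two independent samples $Y_v,Y'_v$ of $\beta_v+\mathrm{Lap}(1)$.
>
> **Server side:**
>
> 1. Let $i(v)=\min\{i\ge0:Y_v\le2^i\}$. Call $v$ *heavy* if $4^{i(v)}>W_v$.
> 2. Send a heavy $v$ to $U_v^*$. Send any other $v$ to an independent uniform pool in $\mathcal U_v^{i(v)}$. Let $h(v)$ be the site of its pool.
> 3. Define the weights
> $$\mu_{vU}=\begin{cases}2\big(\mathbf 1[i(v)=i]+2^{-i}\big)/|\mathcal U_v^i| & \text{if }U\in\mathcal U_v^i,\\ \mathbf 1[v\text{ is heavy}] & \text{if }U=U_v^*,\\ 0&\text{otherwise.}\end{cases}$$
> 4. Put $g_{vU}=\mu_{vU}Y'_v+2\theta_U\mu_{vU}^2$ and $G_U=\sum_v g_{vU}$.
> 5. Give pool $U$ the capacity $k_U=\frac2\varepsilon\max\{0,\ G_U+3\ell/\theta_U\}$. Return $h$ and $k_s=\sum_{U:s(U)=s}k_U$.

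### 5.2 Analysis

**Theorem 3.** Algorithm 2 is non-interactive and satisfies $\varepsilon$-LDP.

*Proof.* Each of the two samples is a rescaled Laplace query with budget $\varepsilon/2$. Together they form one fixed query with budget $\varepsilon$. ∎

Let $X_{vU}$ indicate that $v$ is sent to $U$. Note that $\theta_U\mu_{vU}\le1/2$ always holds. The next lemma says that $g_{vU}$ covers the load of $v$ in exponential moment, whatever $b_v$ is.

**Lemma 3.** For all $v$ and $U$, $\ \mathbb E\exp\big(\theta_U(\beta_vX_{vU}-g_{vU})\big)\le1$.

*Proof.* We drop the subscripts. The report $Y'$ is independent of $(X,\mu)$, and $\theta\mu\le1/2$. Hence

$$
\mathbb E[e^{-\theta g}\mid X,\mu]=\frac{e^{-\theta\mu\beta-2\theta^2\mu^2}}{1-\theta^2\mu^2}\le e^{-\theta\mu\beta}.
$$

It remains to show $\mathbb E e^{\theta\beta(X-\mu)}\le1$. We have $X=\mu$ unless $U\in\mathcal U_v^i$ for some $i$. So assume $U\in\mathcal U_v^i$, and put $x=1/|\mathcal U_v^i|$.

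Suppose first that $\beta\le2^{i+1}$, so that $\theta\beta\le1/4$. If $i(v)\ne i$, then $X=0\le\mu$. Conditioned on $i(v)=i$, the variable $X$ is Bernoulli with mean $x$, and $\mu\ge2x$. The conditional expectation is then at most $(1+2x\theta\beta)e^{-2x\theta\beta}\le1$.

Now suppose that $\beta>2^{i+1}$. Then $\Pr[i(v)=i]\le\Pr[Y\le\beta/2]=\frac12e^{-\beta/2}$. We also have $e^{\theta\beta}-1\le\theta\beta e^{\beta/4}$ and $e^{-\beta/4}\le4/\beta\le2^{1-i}$. Therefore

$$
\mathbb E e^{\theta\beta X}\le1+\tfrac12x\theta\beta e^{-\beta/4}\le\exp(2^{-i}x\theta\beta).
$$

Since $\mu\ge2^{-i}x$ on every outcome, the claim follows. ∎

**Lemma 4.** We have $\mathbb E g_{vU}\ge0$ for all $v,U$, and $\sum_U\mathbb E g_{vU}\le12\beta_v+107/W_v$.

*Proof.* By independence, $\mathbb E g_{vU}=\beta_v\mathbb E\mu_{vU}+2\theta_U\mathbb E\mu_{vU}^2\ge0$. On every outcome, $\sum_U\mu_{vU}\le2+2\sum_{i\ge0}2^{-i}=6$. So the linear terms sum to at most $6\beta_v$.

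If $\beta_v\ge1$, the quadratic terms sum to at most $6\le6\beta_v$, because $2\theta_U\mu_{vU}\le1$.

If $\beta_v<1$, then $\mathbb E Y_v^2\le3$. For $i\ge1$, the event $i(v)=i$ implies $Y_v>2^{i-1}$. Thus $\Pr[i(v)=i]\le12\cdot4^{-i}$ for all $i\ge0$, and

$$
\mathbb E\big(\mathbf 1[i(v)=i]+2^{-i}\big)^2\le26\cdot4^{-i}.
$$

A nonempty $\mathcal U_v^i$ has at least $W_v/(2\cdot4^i)$ members. The quadratic terms of level $i$ therefore sum to at most

$$
\frac{26\cdot8^{-i}}{|\mathcal U_v^i|}\le\frac{52\cdot2^{-i}}{W_v}.
$$

All levels together contribute at most $104/W_v$. A heavy $v$ has $i(v)\ge1$, and so $Y_v>2^{i(v)-1}>\sqrt{W_v}/2$. This has probability at most $12/W_v$, so the reserve pool contributes at most $3/W_v$. ∎

**Theorem 4.** For every public input and all radii $r\ge c$, Algorithm 2 is valid and

$$
EC(b)\le36\sum_v r_vb_v+2048\,\Gamma(r)/\varepsilon .
$$

*Proof.* The load of pool $U$ is $\frac2\varepsilon\sum_v\beta_vX_{vU}$. The pairs $(X_{vU},g_{vU})$ are independent over $v$. By Lemma 3 and Markov's inequality, the load exceeds $k_U$ with probability at most $e^{-3\ell}=(\alpha/n)^3$. There are at most $\frac73n^3$ pools, so the failure probability is at most $\frac73\alpha^3\le\alpha$.

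Since loads are nonnegative, Lemma 3 also gives $\mathbb E e^{-\theta_UG_U}\le1$. Hence $\mathbb E\max\{0,-G_U\}\le1/\theta_U$, and

$$
\mathbb E k_U\le\frac2\varepsilon\Big(\mathbb E G_U+\frac{4\ell}{\theta_U}\Big).
$$

By Lemma 2, counting the reserve pools first,

$$
\sum_U\frac{f_{s(U)}}{\theta_U}\le\Big(32+32\sum_{i\ge0}2^{-i}\Big)\sum_s f_sw_s=96\sum_s f_sw_s .
$$

By Lemmas 2 and 4, the expected facility cost is at most

$$
\frac2\varepsilon\Big(384\,\ell\sum_s f_sw_s+\sum_v2\phi_v\Big(12\beta_v+\frac{107}{W_v}\Big)\Big)\le24\sum_v r_vb_v+\frac{1536\,\Gamma(r)}\varepsilon .
$$

The connection cost is always at most $3\sum_v r_vb_v$. Costs are nonnegative, so conditioning on success multiplies the bound by at most $4/3$. ∎

## 6 Optimality on Every Metric

We now show that every algorithm must pay for $\Gamma$ and $\Phi$. A valid algorithm has to succeed on inputs that it cannot tell apart from $b$, and this forces it to buy spare capacity on $b$ itself. In Lemmas 5–8, we fix a valid algorithm and an arbitrary input $b$, and we write $P=P_b$.

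### 6.1 Lower Bounds on the Capacities

**Lemma 5.** Let $\Delta_0=\lfloor\ln(1/\alpha)/(2\varepsilon)\rfloor$. For each $v$, with probability at least $1-\sqrt\alpha$, the algorithm succeeds and $h(v)$ has slack at least $\Delta_0$.

*Proof.* Any other output fails for the input $b+\Delta_0\mathbf 1_{\{v\}}$. By (3), such outputs have $P$-probability at most $e^{\varepsilon\Delta_0}\alpha\le\sqrt\alpha$. ∎

For stronger bounds, we fix an integer $t\ge1$, draw a random set $S$, and run the algorithm on $b+t\mathbf 1_S$. Let $Q$ be the joint law of $(S,T)$. The algorithm fails under $Q$ with probability at most $\alpha$. By (3), the likelihood ratio of $T$ with respect to $P$ is the multi-affine function

$$
\Lambda(\lambda)=\mathbb E_S\prod_{v\in S}\lambda_v .
$$

The posterior probability of $S$ given $T$ is proportional to its prior probability times $\prod_{v\in S}\lambda_v$.

Let $\lambda^*$ be a random vector with independent coordinates in $\{e^{-\varepsilon t},e^{\varepsilon t}\}$, each of mean $1$. Part (a) of the next lemma is a form of the extremality of randomized response [9]. It is what allows us to handle interaction.

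**Lemma 6.**

(a) $\mathbb E_P\Lambda(\lambda)^{\pm2}\le\mathbb E\Lambda(\lambda^*)^{\pm2}$ for both signs.

(b) Suppose that $\varepsilon t\le1$ and that $S$ contains each $v$ independently with probability $\pi_v$. Then $\mathbb E\Lambda(\lambda^*)^{\pm2}\le\exp(C_0\sum_v\pi_v^2)$, where $C_0=12e^4$.

(c) In the situation of (b), let $L$ be a set determined by $T$, and write $\pi(L)=\sum_{v\in L}\pi_v$. Whenever $\pi(L)\ge8e$, we have $Q\big[\,|S\cap L|\ge\pi(L)/(2e)\mid T\,\big]\ge1/2$.

*Proof.* (a) The function $\Lambda^{\pm2}$ is convex in each coordinate on the box $[e^{-\varepsilon t},e^{\varepsilon t}]^V$. It is therefore at most the multi-affine function that agrees with it at the corners. By (3), every product of distinct $\lambda_v$ has $P$-expectation $1$. So a multi-affine function has the same expectation at $\lambda$ as at $\lambda^*$.

(b) Here $\Lambda(\lambda^*)=\prod_v(1+u_v)$, where the $u_v=\pi_v(\lambda_v^*-1)$ are independent. They satisfy $\mathbb E u_v=0$, $|u_v|\le2\pi_v$ and $1+u_v\ge1/e$. Taylor's theorem gives $(1+u_v)^{\pm2}\le1\pm2u_v+3e^4u_v^2$. Take expectations and multiply.

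(c) Given $T$, the events $v\in S$ are independent, with probabilities

$$
\frac{\pi_v\lambda_v}{1-\pi_v+\pi_v\lambda_v}\ge\pi_v\min\{1,\lambda_v\}\ge\frac{\pi_v}{e}.
$$

So $|S\cap L|$ has conditional mean at least $\pi(L)/e\ge8$, and its variance is at most its mean. Apply Chebyshev's inequality. ∎

**Lemma 7.** There is an absolute constant $\kappa>0$ with the following property. Let $\alpha\le(8n)^{-2}$, and fix numbers $p_{vs}\ge0$ with $\sum_v p_{vs}^2\le\ell$ for all $s$. With probability at least $1/2$, the algorithm succeeds and every open $s$ satisfies

$$
k_s\ge\frac\kappa\varepsilon\Big(\ell+\sum_{v\in L_s}p_{vs}\Big).
$$

*Proof.* The assumption on $\alpha$ gives $\ell\le\frac32\ln(1/\alpha)$. Apply Lemma 5 to all $v$. Except with probability $n\sqrt\alpha$, the algorithm succeeds and every open $s$ has

$$
k_s\ge1+\Delta_0\ge\ell/(3\varepsilon). \tag{7}
$$

For each $s$, the entries $p_{vs}>1$ sum to at most $\ell$. At the cost of a factor $2$ in $\kappa$, we may replace them by $0$. If $\varepsilon>1$, success gives $k_s\ge|L_s|\ge\varepsilon^{-1}\sum_{v\in L_s}p_{vs}$, and we are done.

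Let $\varepsilon\le1$ and $t=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$. Fix $s$, and use Lemma 6 with $\pi_v=p_{vs}/\sqrt{3C_0}$. Then $\mathbb E_P\Lambda^{-2}\le e^{\ell/3}\le\alpha^{-1/2}$. Consider the event

$$
E_s=\{\pi(L_s)\ge8e\ \text{ and }\ k_s\le t\,\pi(L_s)/(2e)\}.
$$

By Lemma 6(c), each transcript in $E_s$ leads to failure under $Q$ with conditional probability at least $1/2$. Thus $Q(E_s)\le2\alpha$, and Markov's inequality gives

$$
P(E_s)\le\frac{Q(E_s)}{\sqrt\alpha}+P[\Lambda<\sqrt\alpha]\le3\sqrt\alpha .
$$

With probability at least $1-4n\sqrt\alpha\ge1/2$, the algorithm succeeds, (7) holds, and no $E_s$ occurs. Each open $s$ then has either $\sum_{v\in L_s}p_{vs}=O(1)$ or $k_s=\Omega(\varepsilon^{-1}\sum_{v\in L_s}p_{vs})$. Together with (7), this proves the lemma. ∎

For larger $\alpha$, the union bound over facilities is not available. We instead perturb a sparse random selection of disjoint groups. The *slack of a group* $V'\subseteq V$ is the total slack of the facilities in $h(V')$.

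**Lemma 8.** There are absolute constants $K_0,\kappa'>0$ with the following property. Let $V_1,\dots,V_K$ be disjoint groups of $m$ locations each, with $K/\alpha\ge K_0$, and put $\ell'=\ln(K/\alpha)$. Let either

- (a) $\Delta=\lfloor\ell'/(16\varepsilon)\rfloor$, or
- (b) $\Delta=\kappa'\sqrt{m\ell'}/\varepsilon$, where $\varepsilon\le1$ and $m\ge\ell'$.

With probability at least $1/3$, the algorithm succeeds and at least $K/2$ groups have slack at least $\Delta$.

*Proof.* We may assume $\Delta>0$. Put $M=(K/\alpha)^{1/8}$. We choose $t$ and independent random sets $S_j\subseteq V_j$, with likelihood ratios $\Lambda_j$, that have two properties:

- $\mathbb E\Lambda_j(\lambda^*)^{\pm2}\le M$;
- under the posterior of $S_j$ given any transcript, $t|S_j|\ge\Delta$ with probability at least $1/2$.

In case (a), take $t=\Delta$ and let $S_j$ be a fixed singleton. Then $M^{-1/2}\le\Lambda_j\le M^{1/2}$.

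In case (b), take $t=\lfloor1/\varepsilon\rfloor$, and include each $v\in V_j$ independently with probability $\pi_v=\sqrt{\ell'/(8C_0m)}$. For large $K_0$, we have $\pi(V_j)\ge\ell'/\sqrt{8C_0}\ge8e$. Lemma 6 gives both properties with $\kappa'=1/(4e\sqrt{8C_0})$.

Now activate each group independently with probability $\eta=1/(10\sqrt{KM})$. Let $S$ be the union of the $S_j$ over the active groups. Its likelihood ratio is $\Lambda=\prod_j(1-\eta+\eta\Lambda_j)$. By Lemma 6(a),

$$
\mathbb E_P\Lambda^2\le(1+\eta^2M)^K\le e^{0.01}.
$$

The laws of $T$ under $P$ and $Q$ thus have total variation distance at most $\frac12\sqrt{e^{0.01}-1}<0.051$.

Call a group *short* if its slack is below $\Delta$. Let $E$ be the event that at least $K/2$ groups are short. Let $E'$ be the event that at most $K/4$ groups have $\Lambda_j<1/(9\sqrt M)$. By Lemma 6(a) and Markov's inequality, $P[\Lambda_j<1/(9\sqrt M)]\le1/81$ for each $j$. Hence $P(E')\ge1-4/81$.

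Fix a transcript in $E\cap E'$. The posterior under $Q$ is a product over the groups. At least $K/4$ short groups are each active with posterior probability at least

$$
\eta\min\{1,\Lambda_j\}\ge\frac{\eta}{9\sqrt M}.
$$

An active short group with $t|S_j|\ge\Delta$ causes a failure. So the conditional failure probability is at least

$$
1-\exp\Big(-\frac{\sqrt K}{720M}\Big)\ge1-\exp\Big(-\frac{\alpha(K/\alpha)^{3/8}}{720}\Big)\ge1-e^{-12\alpha}\ge3.8\,\alpha .
$$

Here we used that $K_0$ is large and $\alpha\le1/4$.

It follows that $Q(E\cap E')\le1/3.8$, and so $P(E)\le1/3.8+0.051+4/81<0.37$. Success without $E$ has probability at least $0.75-0.37>1/3$. ∎

### 6.2 The Main Theorem

To apply Lemma 7, we need a dual certificate for (6).

**Lemma 9.** There are $p_{vs},q_{vs}\ge0$ with $\sum_v p_{vs}^2\le\ell$ and $\sum_v q_{vs}\le\ell$ for all $s$, such that

$$
\sum_v\min_{s\in F_v}f_s(p_{vs}+q_{vs})\ge\Gamma(r)/2 .
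$$

*Proof.* Let $x$ range over the matrices whose row $v$ is a probability distribution on $F_v$, and let $x_s$ denote column $s$. Apply the minimax theorem to the bilinear form $\sum_{v,s}f_sx_{vs}(p_{vs}+q_{vs})$. It shows that the maximum of the left-hand side over $(p,q)$ equals

$$
\Psi=\min_x\sum_s f_s\big(\sqrt\ell\,\|x_s\|_2+\ell\,\|x_s\|_\infty\big).
$$

Take a minimizer $x$, and set $w_s=\|x_s\|_\infty+\|x_s\|_2/\sqrt\ell$. Since $n\ge2$ and $\ell>2$, we have $w_s\le1+\sqrt{n/2}\le n$. Also $W_v\ge\sum_s x_{vs}=1$. So $w$ is feasible for (6), and $\ell\sum_s f_sw_s=\Psi$.

By Cauchy–Schwarz, $1\le W_v\sum_{s:w_s>0}x_{vs}^2/w_s$. Since $\phi_v\le f_s$ for $s\in F_v$,

$$
\sum_v\frac{\phi_v}{W_v}\le\sum_{s:w_s>0}\frac{f_s\|x_s\|_2^2}{w_s}\le\sqrt\ell\sum_s f_s\|x_s\|_2\le\Psi .
$$

Hence $\Gamma(r)\le2\Psi$. ∎

We can now prove the main result.

**Theorem 5.** Fix a public input, $\varepsilon>0$ and $\alpha\le1/4$. Let $A(b)=a_0+\sum_v a_vb_v$ have nonnegative coefficients. Suppose that some valid algorithm, possibly interactive and computationally unbounded, has $EC(b)\le A(b)$ for all $b$. Put $r_v=24a_v$.

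1. If $\alpha\le(8n)^{-2}$, then $\Gamma(r)/\varepsilon=O(A(\mathbf 1))$, and Algorithm 2 has $EC(b)=O(A(b))$ for all $b$.
2. For every $\alpha$, we have $\Phi(r)/\varepsilon=O(A(\mathbf 1))$, and the algorithm of Theorem 2 has $EC(b)=O(1+\varepsilon^{-1/2})\,A(b)$ for all $b$.

*Proof.* Letting $b_v\to\infty$ in $OPT(b)\le A(b)$ shows that $a_v\ge c_v$. So the radii satisfy $r\ge c$. By Theorems 2 and 4, it suffices to bound $\Gamma$ and $\Phi$.

In each part, we choose numbers $y_v\ge0$, with $y_v=0$ whenever $r_v=0$. We run the assumed algorithm on

$$
b_v=1+\lfloor y_v/r_v\rfloor,
$$

reading $0/0$ as $0$. If $h(v)\notin F_v$, then $b_vD(v,h(v))\ge y_v$. By (4) and the definition of the cost, every successful output satisfies

$$
2\,cost\ge\sum_{v:h(v)\notin F_v}y_v+\sum_s f_sk_s. \tag{8}
$$

We will deduce that $EC(b)\ge\frac1{12}\sum_v y_v$. On the other hand, $A(b)\le A(\mathbf 1)+\frac1{24}\sum_v y_v$. Together these give

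$$
\sum_v y_v\le24A(\mathbf 1). \tag{9}
$$

*Part 1.* Take $p,q$ from Lemma 9, and set

$$
y_v=\frac\kappa\varepsilon\min_{s\in F_v}f_s(p_{vs}+q_{vs}).
$$

On the event of Lemma 7, every $s$ has $k_s\ge\frac\kappa\varepsilon\sum_{v\in L_s}(p_{vs}+q_{vs})$. Hence $\sum_s f_sk_s\ge\sum_{v:h(v)\in F_v}y_v$. This event has probability at least $1/2$, so (8) gives $EC(b)\ge\frac14\sum_v y_v$. By (9) and Lemma 9, $\kappa\Gamma(r)/(2\varepsilon)\le24A(\mathbf 1)$.

*Part 2.* Set $y_{z_1}=\phi_{z_1}\ln(1/\alpha)/(2\varepsilon)$. For every power of two $K\ge K_0$ with $2K\le J$, set

$$
y_{z_j}=\phi_{z_{2K}}\frac{\ln(K/\alpha)}{16\varepsilon}\qquad(K<j\le2K).
$$

All other $y_v$ are $0$. The terms of $\Phi(r)$ with $2K\le j<4K$ sum to $O(K\phi_{z_{2K}}\ln(K/\alpha))$. The $O(1)$ initial terms not covered in this way sum to $O(\phi_{z_1}\ln(1/\alpha))$. Thus $\Phi(r)/\varepsilon=O(\sum_v y_v)$.

Apply Lemma 5 to $z_1$. Apply Lemma 8(a) to each block $z_{K+1},\dots,z_{2K}$, viewed as $K$ singleton groups. Call a location *covered* if the algorithm succeeds and its facility has the slack stated in the corresponding lemma. Since $y$ is constant on each block, the expected total $y$-weight of covered locations is at least $\frac16\sum_v y_v$.

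Let $v$ be covered with $h(v)\in F_v$. The capacity of $h(v)$ exceeds its slack by at least $1$, and $f_{h(v)}\ge\phi_v$. So $f_{h(v)}k_{h(v)}\ge y_v$. These facilities are distinct, because the sets $F_{z_j}$ are disjoint. By (8), twice the cost is at least the covered weight. Hence $EC(b)\ge\frac1{12}\sum_v y_v$, and (9) completes the proof. ∎

**Corollary 1.** Fix a public input with $\sum_v c_v>0$, and let $R^*$ be the infimum of the ratios of all valid algorithms on it. If $\alpha\le(8n)^{-2}$, then

$$
R^*=\Theta\Big(\min_{R\ge1}\Big\{R+\frac{\Gamma(Rc)}{\varepsilon\sum_v c_v}\Big\}\Big),
$$

and a valid non-interactive polynomial-time algorithm has ratio $O(R^*)$. For every $\alpha\le1/4$, there is such an algorithm with ratio $O(1+\varepsilon^{-1/2})R^*$.

*Proof.* Theorem 4 with $r=Rc$ gives the upper bound, since $OPT(b)\ge\sum_v c_v$. If some valid algorithm has ratio $R'$, then Theorem 5 with $A=R'\cdot OPT$ shows that the expression in braces is $O(R')$ at $R=24R'$.

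The sets $F_v$ change only at the at most $n^2$ values $R=D(v,s)/c_v$ with $c_v>0$. We try all of them, using public data only, and keep the best. The last statement follows in the same way from $\Phi$ and Theorem 2. ∎

## 7 Additional Theoretical Results

### 7.1 Tightness under the Density Assumption

**Theorem 6.** Let $\varepsilon\le1$, and let $n=Km$ for integers $K,m$ with $K/\alpha$ above an absolute constant. For every $\delta>0$, there is an $(m,\delta)$-dense instance with $OPT(\mathbf 1)=n$ on which every valid algorithm has $EC(\mathbf 1)\ge(1+\Omega(\rho))\,OPT(\mathbf 1)$.

*Proof.* Take $K$ groups of $m$ locations, with $f\equiv1$. Use Lemma 8(a) if $m<\ell'$, and Lemma 8(b) otherwise. In both cases, $\Delta=\Omega(m\rho)$. Let distances be $\delta$ within groups and $\max\{\delta,K\Delta\}$ between groups.

Consider the event of Lemma 8. If some location is connected outside its group, the cost is at least $n+K\Delta$. Otherwise, different groups use disjoint sets of facilities, and the cost is at least $n+K\Delta/2$. Every successful output costs at least $n$, so $EC(\mathbf 1)\ge n+K\Delta/6$. ∎

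Since $\delta$ may be arbitrarily small, an additive term proportional to $\delta$ cannot absorb this loss. In particular, for constant $\varepsilon\le1$ and $\alpha$, the density needed for a constant ratio in (2) is $m=\Theta(\log n)$.

**Theorem 7.** Fix $\varepsilon$, and let $\alpha=1/n$ and $m=\lceil\ln^2 n\rceil$. As $n\to\infty$, there are $(m,\delta)$-dense instances with $OPT(\mathbf 1)=o(\delta n)$ on which every valid algorithm has $EC(\mathbf 1)\ge(2-o(1))\delta n$.

*Proof.* Take $m$ hubs and $n-m$ leaves. Two leaves are at distance $2\delta$, and all other pairs are at distance $\delta$. With $\Delta_0$ from Lemma 5, let $f=2\delta/\Delta_0$ at the leaves and $f=\delta+2\delta/\Delta_0$ at the hubs. Then $OPT(\mathbf 1)=2\delta n/\Delta_0+\delta m=o(\delta n)$.

A leaf $v$ with $h(v)\ne v$ has $D(v,h(v))\ge2\delta$. A leaf with $h(v)=v$ and slack at least $\Delta_0$ pays at least $2\delta$ for that slack. Lemma 5 and (4) give $EC(\mathbf 1)\ge2(1-\sqrt\alpha)\delta(n-m)$. ∎

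So the coefficient $2$ of $b_{avg}$ in (2) cannot be lowered, even if any constant multiple of $OPT$ is allowed.

### 7.2 Fixed Connections Are Not Enough

**Theorem 8.** For infinitely many $n$ and $\alpha=(8n)^{-2}$, there are a public input and a budget $\varepsilon$ such that $R^*=O(1)$, while every valid algorithm whose $h$ is a deterministic function of the public input has ratio $\Omega(\sqrt{\log n})$.

*Proof.* Take a complete binary tree of height $H\ge2$. Choose edge lengths so that a node of height $j\ge1$ is at distance $H^j$ from the leaves below it. Each leaf is a location with $f=1$. To each node of height $j\ge1$, attach $4^jH$ locations by edges of length $1$, each with $f=H^{H+1}$. Then $\ln n$ and $\ell$ are both $\Theta(H)$.

For a location of height $j\ge1$, the value $c_v=H^j+2$ is attained by the $2^j$ leaves below it. Take $w_s=\sqrt H$ on the leaves and $w_s=0$ elsewhere. This gives

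$$
\Gamma(c)\le\ell\,2^H\sqrt H+2^H+\sum_{j=1}^H\frac{2^{H-j}\,4^jH}{2^j\sqrt H}=O(H^{3/2}2^H).
$$

Set $\varepsilon=H^{3/2}2^H/\sum_v c_v$. By Theorem 4, $R^*=O(1)$.

Now fix $h$. Suppose that some $v$ is not connected to a leaf below it, where a leaf counts as below itself. Then $D(v,h(v))\ge Hc_v/2$, and letting $b_v\to\infty$ shows that the ratio is at least $H/2$.

Otherwise, give each location of height $j\ge1$ the weight $2^{-j}$. The total weight is $H^22^H$. The weight in $L_s$ is at most

$$
\sum_j2^{-j}\min\{4^jH,|L_s|\}\le4\sqrt{H|L_s|}.
$$

Hence $\sum_s\sqrt{\ell|L_s|}=\Omega(H^22^H)$. Since $h$ is fixed, we may apply Lemma 7 with $p_{vs}=\sqrt{\ell/|L_s|}$ for $v\in L_s$ and $p_{vs}=0$ otherwise. It gives

$$
EC(\mathbf 1)=\Omega(H^22^H/\varepsilon)=\Omega(\sqrt H)\,OPT(\mathbf 1).\qquad∎
$$

## 8 Conclusion and Future Works

For $\alpha\le(8n)^{-2}$, the convex program (6) determines the best locally private approximation ratio for FL-Linear on every metric, up to an absolute constant. Random splitting attains this ratio in one round, so interaction and unbounded computation gain at most a constant factor. On dense instances, we found the optimal order of the multiplicative loss and the optimal leading additive coefficient.

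For larger $\alpha$, our upper and lower bounds on a given metric differ by a factor $O(1+\varepsilon^{-1/2})$. Removing this factor for small $\varepsilon$ remains open. We have not optimized the constants of Algorithm 2 or evaluated it experimentally.
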